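\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\supn}[1]{\lVert#1\rVert_\infty}

\begin{document}

\title{The Adaptive Rate of $\xi$-Greedy Thompson Sampling:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\xi$-greedy Thompson Sampling for maximizing a Gaussian Process sample from noisy evaluations. A theorem of Basu and Ghosh states that the probability of missing the maximizer by more than $\epsilon$ at round $t$ decays like $\exp(-c\delta_\epsilon^2t)$, where $\delta_\epsilon$ measures the sharpness of the maximum. Their proof uses a lower bound on the kernel eigenvalues that is not among their hypotheses. With that bound made explicit, we prove the theorem from two short elementary lemmas and remove its polynomial prefactor. Without it the theorem is false: for the Gaussian RBF kernel, the probability decays more slowly than every exponential. For that kernel our two lemmas give the bound $\exp(-t^{1-\gamma})$ for every $\gamma>0$, provided the number of features grows polynomially.
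\end{abstract}

\section{Introduction}

Suppose that a continuous function $f$ on a compact set $\cx\subset\real^d$ has a single maximizer $x^*$, which we wish to locate from noisy evaluations. Thompson Sampling \citep{thompson} draws a function from the current posterior and proposes its maximizer $x^t$. The $\xi$-greedy variant replaces the proposal by a uniform point with probability $\xi$.

Most guarantees for Thompson Sampling with a Gaussian Process (GP) prior concern regret. \citet{russovanroy} bound the Bayesian regret and \citet{chowdhury} the frequentist regret. More recently, \citet{takeno} study tail probabilities of the regret, and \citet{wang} obtain simple regret rates for noiseless evaluations. \citet{basu} ask instead how fast $x^t$ approaches $x^*$. Their main theorem states that, for the $\xi$-greedy algorithm and all large $t$,
\begin{equation}\label{eq:claim}
P(|x^t-x^*|>\epsilon)\le C\,\frac{t^{d/2}}{\delta_\epsilon^d}\,\exp(-c\delta_\epsilon^2t),
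\qquad
\delta_\epsilon=\inf_{|x-x^*|>\epsilon}\bigl(f(x^*)-f(x)\bigr).
\end{equation}
Their argument is the only one we know of. It has seven lemmas, and it uses perturbation bounds for kernel matrices, non-central chi-square calculations and a discretization of $\cx$ that is refined with $t$.

We set out to simplify this argument, but \emph{the theorem cannot be proved as printed}. It fails for the RBF kernel, the main example of that paper. The argument treats the smallest retained eigenvalue of the kernel as bounded away from zero, which is impossible when the number of features tends to infinity. We therefore give two results. Theorem~\ref{thm:main} takes this eigenvalue bound as a hypothesis and proves \eqref{eq:claim} without the prefactor. Its proof needs only the Cauchy--Schwarz and Markov inequalities and the Arzel\`a--Ascoli theorem. Theorem~\ref{thm:rbf} disproves \eqref{eq:claim} for the RBF kernel and recovers it up to an arbitrarily small loss in the power of $t$.

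The ingredients are classical. Lemma~\ref{lem:chernoff} is a form of the testing and covering argument for posterior consistency \citep{schwartz,ggv}, which \citet{lilaber} apply to $\epsilon$-greedy Thompson Sampling in Markov decision processes. Lemma~\ref{lem:basic} adapts the basic inequality of least squares \citep{geer} to a posterior draw, viewed as a perturbed ridge estimate as in \citet{abeille}. The counterexample combines Schwartz's prior mass argument with the bump functions used in bandit lower bounds \citep{scarlett}. For finitely many arms, \citet{russo} determines exponential rates for the posterior probability of error.

Section~\ref{sec:main} describes the algorithm and states the theorems, and Section~\ref{sec:prelim} states the two lemmas. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:rbf}, which is not needed for that proof, treats the RBF kernel. We conclude in Section~\ref{sec:conclusion}. The lemmas are proved in the Appendix.

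\section{The Algorithm and the Main Results}\label{sec:main}

We write $U$ for the uniform probability measure on $\cx$, $|\cdot|$ for the Euclidean norm and $\supn{\cdot}$ for the supremum norm on $\cx$.

\subsection{Gaussian Processes and Feature Maps}

Let $k_\eta$ be a family of Mercer kernels, and let $f$ be a sample from the centered GP with kernel $k_{\eta^*}$. Since $\delta_\epsilon$ depends on $f$, the sample is held fixed. Probabilities refer to the noise and to the random choices of the algorithm.

At round $t$ the algorithm has estimates $\eta_t$ of $\eta^*$ and $\sigma_t>0$ of the noise level $\sigma>0$. As in \citet{basu}, we assume that $(\eta_t,\sigma_t)\to(\eta^*,\sigma)$ almost surely. Let $\lambda_1^t\ge\lambda_2^t\ge\cdots$ be the eigenvalues of $k_{\eta_t}$, with eigenfunctions $\psi_j^t$ orthonormal in $L^2(U)$. For a prescribed truncation level $m_t=O(t)$, the feature map is
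\[
\phi^t(x)=\Bigl(\sqrt{\lambda_j^t}\,\psi_j^t(x)\Bigr)_{j\le m_t}.
\]
Features with eigenvalue zero do not affect the algorithm, so we discard them and reduce $m_t$ accordingly. We write $\phi^t\cdot\theta$ for the function $x\mapsto\phi^t(x)^T\theta$.

\subsection{$\xi$-Greedy Thompson Sampling}

The algorithm starts by evaluating $f$ at $n_0\ge1$ uniform points. At round $t$ it holds $n=n_0+t-1$ observations
\[
y_i=f(w_i)+e_i,\qquad i=1,\dots,n,
\]
where $e_i\sim N(0,\sigma^2)$ is independent of $w_i$ and of the past. Let $\Phi$ be the matrix with rows $\phi^t(w_i)^T$, and let $A=\Phi^T\Phi+\sigma_t^2I$. Using a fresh standard normal vector $Z\in\real^{m_t}$, the algorithm computes
\begin{equation}\label{eq:draw}
\theta^t=A^{-1}\Phi^Ty+\sigma_tA^{-1/2}Z,\qquad f^t=\phi^t\cdot\theta^t,\qquad x^t\in\operatorname*{argmax}_{\cx}f^t.
\end{equation}
The next point $w_{n+1}$ is uniform with probability $\xi>0$ and equals $x^t$ otherwise. Hence the conditional law of every $w_i$ given the past is at least $\xi U$.

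The estimates are computed from the uniform points and their observed values only. Basu and Ghosh use the maximum a posteriori rule, but the rule will not matter. Known hyperparameters correspond to a point mass prior. We write $\cI$ for the $\sigma$-field generated by all the estimates $(\eta_t,\sigma_t)_{t\ge1}$.

\subsection{Main Results}

The first three assumptions are those of \citet{basu}. As in their proof, the kernel conditions are applied to $k_{\eta_t}$ with constants independent of $t$. Each inequality is required almost surely for all large $t$.

\begin{assumption}\label{a:approx}
There are vectors $\theta_t^*$ with $|\theta_t^*|\le M\sqrt t$ and $\supn{f-\phi^t\cdot\theta_t^*}\to0$ almost surely.
\end{assumption}

\begin{assumption}\label{a:bound}
$k_{\eta_t}(x,x)\le B^2$ for all $x$.
\end{assumption}

\begin{assumption}\label{a:lip}
$k_{\eta_t}(x,x)-k_{\eta_t}(x,x')\le\frac12L^2|x-x'|^2$ for all $x,x'$.
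\end{assumption}

They also allow uniformly bounded eigenfunctions in place of Assumption~\ref{a:bound}. This too gives a bounded kernel, because the eigenvalues are summable. The fourth assumption is not on their list. It is asserted in the proof of the first lemma of their Section~3, in the form $\lambda^t_{m_t}\to\lambda_{m^*}>0$.

\begin{assumption}\label{a:eig}
$\lambda_{m_t}^t\ge\lambda$ for a constant $\lambda>0$.
\end{assumption}

Fix $\epsilon>0$ and let $E_t=\{|x^t-x^*|>\epsilon\}$. We may suppose that some point of $\cx$ is farther than $\epsilon$ from $x^*$, so that $0<\delta_\epsilon\le2\supn f$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:approx}--\ref{a:eig}, there is a constant $c>0$, independent of $\epsilon$, and an almost surely finite $T$ such that
\[
P(E_t\mid\cI)\le\exp(-c\delta_\epsilon^2t)\qquad\text{for all }t>T.
\]
If the hyperparameters are known, the left side is $P(E_t)$ and $T$ is deterministic.
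\end{theorem}

Since $t^{d/2}/\delta_\epsilon^d\ge1$ for large $t$, this bound is stronger than the one in \eqref{eq:claim}. Our second result concerns the RBF kernel
\[
k_\eta(x,x')=\ell_0^2\exp\Bigl(-\sum_{i=1}^d\frac{(x_i-x_i')^2}{2\ell_i^2}\Bigr),\qquad \eta=(\ell_0,\dots,\ell_d)\in(0,\infty)^{d+1},
\]
whose samples almost surely have a unique maximizer \citep[Lemma~2.6]{kim}.

\begin{theorem}\label{thm:rbf}
Take the RBF kernel on $\cx=[0,1]^d$, with known or consistently estimated hyperparameters. Let $m_t\to\infty$ and $0<\epsilon<1/2$. For almost every $f$, Assumptions~\ref{a:approx}--\ref{a:lip} hold, and so do the following statements.
\begin{itemize}
\item[(a)] For every $c>0$, we have $e^{ct}P(E_t)\to\infty$ and, almost surely, $e^{ct}P(E_t\mid\cI)\to\infty$.
\item[(b)] Suppose $m_t\ge t^\beta$ for some $\beta>0$ and all large $t$. Then for every $\gamma>0$, almost surely $P(E_t\mid\cI)\le\exp(-t^{1-\gamma})$ for all large $t$.
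\end{itemize}
\end{theorem}

\subsection{Discussion}

Part (a) contradicts \eqref{eq:claim} even if $C$, $c$ and $T$ may depend on $f$ and $\epsilon$. So Assumption~\ref{a:eig} cannot simply be deleted from Theorem~\ref{thm:main}.

The faulty step in \citet{basu} is the lemma mentioned above, which states that $\liminf_t\lambda_{\min}(A/t)>0$. Taking the trace gives
\[
\lambda_{\min}(A/t)\le\frac{nB^2}{t\,m_t}+\frac{\sigma_t^2}{t},
\]
so that lemma forces $m_t$ to be bounded. For a known kernel, bounded $m_t$ is equivalent to Assumption~\ref{a:eig}. For known kernels, Theorem~\ref{thm:main} therefore covers every case in which their lemma is true.

The conditioning on $\cI$ makes precise their convention of working on the outcomes where the almost sure hypotheses hold. Those hypotheses give no rate for the estimates, so the time from which they apply is random. The proof also gives the unconditional bound \eqref{eq:uncond} below.

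\section{Preliminaries}\label{sec:prelim}

Because $f^t(x^t)\ge f^t(x^*)$, we have
\begin{equation}\label{eq:gap}
\delta_\epsilon\le f(x^*)-f(x^t)\le2\supn{f-f^t}\qquad\text{on }E_t.
\end{equation}
Markov's inequality and $E\exp(\chi_m^2/4)=2^{m/2}$ give
\begin{equation}\label{eq:chi}
P(\chi_m^2\ge a)\le2^{m/2}e^{-a/4}.
\end{equation}
Throughout, put $s=2\sigma$ and $b=\min\{1,\delta_\epsilon/(8s)\}$. For a function $g$ on $\cx$, define
\[
S(g)=\sum_{i=1}^n\Bigl(b\,g(w_i)^2-\frac{e_i}{s}\,g(w_i)\Bigr).
\]
The first lemma says that uniform exploration makes $S$ large.

\begin{lemma}\label{lem:chernoff}
Let $0<p\le1$. Let $\cC$ be a nonrandom class of continuous functions $g:\cx\to[-1,1]$ with $\xi\int g^2\,dU\ge p$. Suppose that $N$ of its members form a $(pb/64)$-net of $\cC$ in the supremum norm. Then, outside an event of probability at most $(N+1)e^{-pb^2n/8}$,
\[
\sum_{i=1}^n|e_i|\le2sn\qquad\text{and}\qquad S(g)\ge\frac{pbn}{16}\quad\text{for all }g\in\cC.
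\]
\end{lemma}

The second lemma is deterministic. It says that an inaccurate draw produces a function at which $S$ is small.

\begin{lemma}\label{lem:basic}
Let $\sigma_t\le s$ and $\supn{f-\phi^t\cdot\theta^*}\le\rho$. For $z\in\real^{m_t}$ put $\theta=A^{-1}\Phi^Ty+\sigma_tA^{-1/2}z$, and suppose that $u=\supn{\phi^t\cdot(\theta-\theta^*)}\ge2sb$. Then $v=(\theta-\theta^*)/u$ and $g=\phi^t\cdot v$ satisfy $\supn g=1$ and
\[
S(g)+b\sigma_t^2|v|^2\le\frac1{4b}\Bigl(\frac{\rho\sqrt n}{s}+|\theta^*|+|z|\Bigr)^2.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Outline}

If $x^t$ is far from $x^*$, then $f^t$ is far from $f$ and Lemma~\ref{lem:basic} applies. The resulting function $g$ lies in one fixed compact class, whatever the estimates are, so Lemma~\ref{lem:chernoff} applies as well. The two bounds on $S(g)$ are compatible only if $|Z|$ is at least of order $\sqrt t$, which is exponentially unlikely.

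\subsection{The Proof}

Put $p=\xi\lambda/B^2$ and $\rho=sb\sqrt p/8$. Let $G_t\in\cI$ be the event that $\sigma_t\le s$, that the inequalities of Assumptions~\ref{a:bound}--\ref{a:eig} hold at round $t$, and that $\supn{f-\phi^t\cdot\theta^*}\le\rho$ for some $\theta^*$. Almost surely, $G_t$ occurs for all large $t$. On $G_t$, Mercer's expansion and orthonormality give
\begin{equation}\label{eq:features}
|\phi^t(x)|\le B,\qquad|\phi^t(x)-\phi^t(x')|\le L|x-x'|,\qquad\int(\phi^t\cdot v)^2\,dU\ge\lambda|v|^2
\end{equation}
for all $x,x',v$. In particular $\lambda m_t\le\int|\phi^t|^2\,dU\le B^2$, so $p\le1$. Also $|\theta^*|\le(\supn f+\rho)/\sqrt\lambda$.

Let $\cC$ be the class of $(L/\sqrt\lambda)$-Lipschitz functions $g:\cx\to[-1,1]$ with $\xi\int g^2\,dU\ge p$. By the Arzel\`a--Ascoli theorem it has a finite $(pb/64)$-net, whose size $N$ does not depend on $t$.

Suppose that $E_t\cap G_t$ occurs. By \eqref{eq:gap},
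\[
\supn{\phi^t\cdot(\theta^t-\theta^*)}\ge\delta_\epsilon/2-\rho\ge2sb,
\]
so Lemma~\ref{lem:basic} applies with $z=Z$ and yields $v$ and $g$. Since $\supn g=1$, \eqref{eq:features} gives $1/B\le|v|\le1/\sqrt\lambda$, and then $g\in\cC$. Outside the exceptional event of Lemma~\ref{lem:chernoff}, the two lemmas together give
\[
\frac{b\sqrt{pn}}2\le\frac{\rho\sqrt n}{s}+|\theta^*|+|Z|=\frac{b\sqrt{pn}}8+|\theta^*|+|Z|.
\]
As $|\theta^*|$ is bounded by a constant, this forces $|Z|\ge b\sqrt{pn}/4$ once $t$ exceeds a deterministic threshold. For such $t$, \eqref{eq:chi} and $m_t\le B^2/\lambda$ give
\begin{equation}\label{eq:uncond}
P(E_t\cap G_t)\le\bigl(N+1+2^{B^2/(2\lambda)}\bigr)\,e^{-pb^2t/64}.
\end{equation}

Consequently $\sum_te^{pb^2t/128}\,\mathbf 1_{G_t}\,P(E_t\mid\cI)$ has finite expectation, and its terms tend to zero almost surely. Thus $P(E_t\mid\cI)\le e^{-pb^2t/128}$ for all large $t$. Finally $b\ge\delta_\epsilon/\max\{8s,2\supn f\}$, so the theorem holds with
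\[
c=\frac{\xi\lambda}{128\,B^2\max\{16\sigma,\,2\supn f\}^2}.
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rbf}}\label{sec:rbf}

Assumptions~\ref{a:bound} and~\ref{a:lip} hold because $\eta_t\to\eta^*$ and $1-e^{-a}\le a$. Let $k^t(x,x')=\phi^t(x)^T\phi^t(x')$, and let $\Pi_t$ be the centered Gaussian law on $C(\cx)$ with covariance $k^t$. This is the prior used at round $t$. A $\Lambda$-Lipschitz function $g$ on the cube has $|g|\ge\supn g/2$ within distance $\supn g/(2\Lambda)$ of a maximizer of $|g|$. Hence
\begin{equation}\label{eq:cone}
\int g^2\,dU\ge c_d\supn g^2\min\{1,\supn g/\Lambda\}^d
\end{equation}
for a constant $c_d\in(0,1]$. The next lemma collects what we need about the kernel.

\begin{lemma}\label{lem:rbf}
In the setting of Theorem~\ref{thm:rbf}, for almost every $f$, the following hold almost surely.
\begin{itemize}
\item[(i)] There are nonrandom constants $C_r$, and a nonrandom sequence $\tau_J$ decaying faster than every power of $J$, such that for large $t$ and all $J,r,x,v$,
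\[
\sum_{j>J}\lambda_j^t\psi_j^t(x)^2\le\tau_J^2,\qquad\lVert\phi^t\cdot v\rVert_{C^r}\le C_r|v|.
\]
\item[(ii)] For each $a>0$ there is a nonrandom RBF kernel $k_0$ such that, for large $t$, $k_0-k^t$ is positive semidefinite and at most $a$ on the diagonal.
\item[(iii)] Every nonempty open $O\subset C(\cx)$ has $\liminf_t\Pi_t(O)>0$, and Assumption~\ref{a:approx} holds.
\item[(iv)] If $m_t\ge t^\beta$, then for large $t$ some $\theta^*$ has $|\theta^*|\le t^{1/3}$ and $\supn{f-\phi^t\cdot\theta^*}\le1/t$.
\end{itemize}
\end{lemma}

\subsection{The Lower Bound}

The idea is to add to $f$ a narrow bump that covers few of the observations. Let $Q(g)=\sum_i(y_i-g(w_i))^2$. The vector $Z$ is independent of the current data and of $\cI$, because the estimates use only the uniform points. Given these, \eqref{eq:draw} says that $f^t$ has law proportional to $e^{-Q(g)/(2\sigma_t^2)}\,d\Pi_t(g)$. Let $\pi_t$ be the corresponding conditional probability of $E_t$. The asymptotic statements below hold almost surely.

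\emph{The normalizing constant.} Put $\cL(g)=e^{-Q(g)/(2\sigma^2)}$. The strong law gives $\cL(f)=e^{-n/2+o(n)}$. Fix $a>0$, and let $\Pi_0$ be the centered Gaussian law with the covariance $k_0$ of Lemma~\ref{lem:rbf}(ii). For fixed $g$, the likelihood ratio $\cL(g)/\cL(f)$ is a product of factors with conditional mean one. So $\int\cL\,d\Pi_0/\cL(f)$ has mean one, and by Markov's inequality and Borel--Cantelli it is at most $t^2$ for large $t$.

A sample from $\Pi_0$ is a sample $g$ from $\Pi_t$ plus an independent centered Gaussian function $h$ with pointwise variance at most $a$. The average of $Q(g+h)$ over $h$ is at most $Q(g)+an$. Jensen's inequality therefore gives
\[
\int\cL\,d\Pi_t\le e^{an/(2\sigma^2)}\int\cL\,d\Pi_0\le e^{an/(2\sigma^2)}\,t^2\cL(f).
\]
Letting $a\to0$ along a sequence yields $\int\cL\,d\Pi_t\le e^{-n/2+o(n)}$. Put $\kappa_t=\min\{1,\sigma^2/\sigma_t^2\}$, which tends to $1$. Using $\cL\le1$ and Jensen's inequality again,
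\begin{equation}\label{eq:denom}
\int e^{-Q/(2\sigma_t^2)}\,d\Pi_t\le\int\cL^{\kappa_t}\,d\Pi_t\le\Bigl(\int\cL\,d\Pi_t\Bigr)^{\kappa_t}\le e^{-n/2+o(n)}.
\end{equation}

\emph{The bumps.} Fix an integer $R\ge1$ and put $K=2\supn f+3$. The set $\{x\in\cx:|x-x^*|>\epsilon\}$ has nonempty interior. Choose continuous functions $h_1,\dots,h_R\ge0$ with disjoint supports in this set, each with maximum $K$, and let
\[
O_j=\{g:\supn{g-f-h_j}<R^{-1/2}\}.
\]
Any $g\in O_j$ exceeds $\supn f+2$ at a peak of $h_j$, and is below $\supn f+1$ within distance $\epsilon$ of $x^*$. So $f^t\in O_j$ implies $E_t$.

At each round, the support of some $h_j$ contains at most $n/R$ of the points $w_i$. For this $j$ and all $g\in O_j$, the triangle inequality gives
\[
\sqrt{Q(g)}\le\sqrt{Q(f)}+(K+1)\sqrt{n/R}=\sqrt n\Bigl(\sigma+\frac{K+1}{\sqrt R}+o(1)\Bigr).
\]
By Lemma~\ref{lem:rbf}(iii), $\min_j\Pi_t(O_j)$ is eventually bounded away from zero. Dividing by the normalizing constant and using \eqref{eq:denom},
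\[
\liminf_{t\to\infty}\frac{\log\pi_t}{n}\ge\frac12-\frac12\Bigl(1+\frac{K+1}{\sigma\sqrt R}\Bigr)^2.
\]
The right side tends to $0$ as $R\to\infty$. Hence $e^{ct}\pi_t\to\infty$ for every $c>0$. Fatou's lemma and its conditional form give part (a).\hfill$\blacksquare$

\subsection{The Upper Bound}

We repeat the argument of Section~\ref{sec:proof} with a slowly growing class. We may assume $\gamma<1/3$. Put $\alpha=\gamma/(d(d+1))$, and let $\cC$ consist of the $t^\alpha$-Lipschitz functions with $\supn g=1$. By \eqref{eq:cone} we can take $p=\xi c_dt^{-\alpha d}\ge\xi c_dt^{-\gamma/2}$. For $0<a\le1\le\Lambda$, the $\Lambda$-Lipschitz functions from the cube to $[-1,1]$ have an $a$-net of size $\exp(O((\Lambda/a)^d))$ \citep{kt}. Hence $\log N=O(t^\gamma)$. By Lemma~\ref{lem:chernoff}, for large $t$ and outside an event of probability at most $\exp(-t^{1-\gamma})$,
\begin{equation}\label{eq:large}
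\sum_i|e_i|\le2sn\qquad\text{and}\qquad\inf_{g\in\cC}S(g)\ge c't^{1-\gamma/2},
\end{equation}
where $c'>0$ is a constant.

Let $G_t\in\cI$ be the event that $\sigma/2\le\sigma_t\le s$ and that the conclusions of Lemma~\ref{lem:rbf}(i) and (iv) hold at round $t$. Since $Z$ may have order $t$ coordinates, we first reduce its dimension. Let $J=\min\{m_t,\lfloor\sqrt t\rfloor\}$, and let $z$ be the orthogonal projection of $Z$ onto the span of the first $J$ columns of $A^{-1/2}$. Given $A$, we have $|z|^2\sim\chi^2_J$. By \eqref{eq:chi}, for large $t$, the bounds
\[
|Z|\le t,\qquad|z|^2\le t^{1-\gamma}
\]
and \eqref{eq:large} all hold outside an event of probability at most $\exp(-t^{1-\gamma}/5)$.

Suppose that they hold and that $E_t\cap G_t$ occurs. Define $\theta$ from $z$ as in Lemma~\ref{lem:basic}. The vector $\theta^t-\theta=\sigma_tA^{-1/2}(Z-z)$ vanishes in its first $J$ coordinates and has norm at most $|Z|$. Thus $\supn{f^t-\phi^t\cdot\theta}\le t\tau_J\to0$. With $\theta^*$ from Lemma~\ref{lem:rbf}(iv), \eqref{eq:gap} gives, for large $t$,
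\[
\supn{\phi^t\cdot(\theta-\theta^*)}\ge\delta_\epsilon/2-1/t-t\tau_J\ge2sb.
\]
Lemma~\ref{lem:basic} then yields $v$ and $g=\phi^t\cdot v$ with $\supn g=1$ and
\begin{equation}\label{eq:small}
S(g)+b\sigma_t^2|v|^2\le C't^{1-\gamma}
\end{equation}
for a constant $C'$. Since $S(g)\ge-2n$, we get $|v|=O(\sqrt t)$, and so $\lVert g\rVert_{C^r}=O(\sqrt t)$ for each $r$. The Landau--Kolmogorov inequality on the cube states that
\[
\supn{\nabla g}\le C_{r,d}\,\supn g^{1-1/r}\,\lVert g\rVert_{C^r}^{1/r}.
\]
Taking $r>1/(2\alpha)$ shows that $g\in\cC$ for large $t$, and then \eqref{eq:small} contradicts \eqref{eq:large}.

All thresholds on $t$ here are deterministic, so $P(E_t\cap G_t)\le\exp(-t^{1-\gamma}/5)$ for large $t$. Summing as in Section~\ref{sec:proof}, almost surely $P(E_t\mid\cI)\le\exp(-t^{1-\gamma}/10)$ for large $t$. Since $\gamma$ can be taken arbitrarily small, part (b) follows.\hfill$\blacksquare$

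\section{Conclusion}\label{sec:conclusion}

The rate $\exp(-c\delta_\epsilon^2t)$ of Basu and Ghosh follows from one Chernoff bound and one least squares inequality, once the eigenvalue bound used in their proof is assumed. That bound restricts the algorithm to a bounded number of features, and their theorem is false if it is omitted. For the RBF kernel with polynomially many features, the error exponent $-\log P(E_t\mid\cI)$ is $t^{1-o(1)}$ but also $o(t)$. We have not determined its exact order, and we make no claim for other kernels with an unbounded number of features.

\begin{thebibliography}{99}

\bibitem[Abeille and Lazaric(2017)]{abeille}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 11:5165--5197, 2017.

\bibitem[Aronszajn(1950)]{aronszajn}
N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

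\bibitem[Basu and Ghosh(2017)]{basu}
K.~Basu and S.~Ghosh. Adaptive rate of convergence of Thompson sampling for Gaussian process optimization. arXiv:1705.06808, 2017.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury}
S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem[Ghosal et~al.(2000)]{ggv}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531, 2000.

\bibitem[Kim and Pollard(1990)]{kim}
J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219, 1990.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Li and Laber(2019)]{lilaber}
Z.~Li and E.~Laber. Convergence rates of posterior distributions in Markov decision process. arXiv:1907.09083, 2019.

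\bibitem[Russo(2016)]{russo}
D.~Russo. Simple Bayesian algorithms for best arm identification. arXiv:1602.08448, 2016.

\bibitem[Russo and Van Roy(2014)]{russovanroy}
D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39:1221--1243, 2014.

\bibitem[Scarlett et~al.(2017)]{scarlett}
J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In \emph{COLT}, 2017.

\bibitem[Schwartz(1965)]{schwartz}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Steinwart(2001)]{steinwart}
I.~Steinwart. On the influence of the kernel on the consistency of support vector machines. \emph{Journal of Machine Learning Research}, 2:67--93, 2001.

\bibitem[Takeno and Iwazaki(2026)]{takeno}
S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

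\bibitem[Thompson(1933)]{thompson}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\bibitem[van de Geer(2000)]{geer}
S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[van der Vaart and van Zanten(2008)]{vz08}
A.~W. van der Vaart and J.~H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections}, 3:200--222, 2008.

\bibitem[van der Vaart and van Zanten(2009)]{vz09}
A.~W. van der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Annals of Statistics}, 37:2655--2675, 2009.

\bibitem[Wang et~al.(2026)]{wang}
H.~Wang, Y.~Zheng, S.~Wang, and S.~H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

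\end{thebibliography}

\section{Appendix}

Theorem~\ref{thm:main} uses only the first two proofs below.

\subsection*{Proof of Lemma~\ref{lem:chernoff}}

Fix $g\in\cC$. Average first over $e_i$ and then over $w_i$, whose conditional law is at least $\xi U$. Since $\sigma\le s$ and $e^{-a}\le1-a/2$ on $[0,1]$,
\[
E\bigl[e^{-b^2g(w_i)^2+be_ig(w_i)/s}\bigm|\text{past}\bigr]
\le E\bigl[e^{-b^2g(w_i)^2/2}\bigm|\text{past}\bigr]\le1-\frac{pb^2}4.
\]
Hence $Ee^{-bS(g)}\le e^{-pb^2n/4}$, and Markov's inequality gives $P(S(g)\le pbn/8)\le e^{-pb^2n/8}$. Apply this to the $N$ members of the net. By Cauchy--Schwarz and \eqref{eq:chi},
\[
P\Bigl(\sum_i|e_i|>2sn\Bigr)\le P(\chi_n^2\ge4n)\le e^{-n/2}\le e^{-pb^2n/8}.
\]
When $\sum_i|e_i|\le2sn$, we have $|S(g)-S(h)|\le4n\supn{g-h}$ for all $g,h\in\cC$. Passing from the net to $\cC$ therefore costs at most $pbn/16$.\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:basic}}

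Write $y=\Phi\theta^*+e+r$, where $e=(e_i)$ and $|r|\le\rho\sqrt n$. Then
\[
uAv=A(\theta-\theta^*)=\Phi^Te+\Phi^Tr-\sigma_t^2\theta^*+\sigma_tA^{1/2}z.
\]
Put $q=v^TAv=\sum_ig(w_i)^2+\sigma_t^2|v|^2$ and $W=\rho\sqrt n/s+|\theta^*|+|z|$. Each of $|\Phi v|$, $\sigma_t|v|$ and $|A^{1/2}v|$ is at most $\sqrt q$. Taking the inner product with $v/s$ and applying Cauchy--Schwarz,
\[
2bq\le\frac{uq}s\le\sum_i\frac{e_i}s\,g(w_i)+W\sqrt q\le\sum_i\frac{e_i}s\,g(w_i)+bq+\frac{W^2}{4b}.
\]
Rearranging gives the claim.\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:rbf}}

The kernel $k_\eta$ has spectral density
\[
\nu_\eta(\omega)=\ell_0^2\prod_{i=1}^d\frac{\ell_i}{\sqrt{2\pi}}\,e^{-\ell_i^2\omega_i^2/2}.
\]
Its reproducing kernel Hilbert space $\cH_\eta$ consists of the functions
\begin{equation}\label{eq:fourier}
x\mapsto\operatorname{Re}\int e^{\mathrm i\omega^Tx}F(\omega)\nu_\eta(\omega)\,d\omega,
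\end{equation}
and the squared norm is the least value of $\int|F|^2\nu_\eta$ over such representations \citep[Lemma~4.1]{vz09}. By Mercer's theorem, the functions $\sqrt{\lambda_j^t}\,\psi_j^t$ form an orthonormal basis of $\cH_{\eta_t}$.

For $0<\kappa<1$, obtain $k_0$ from $k_{\eta^*}$ by multiplying $\ell_1,\dots,\ell_d$ by $\kappa$ and $\ell_0^2$ by $\kappa^{-d-1}$. Its spectral density dominates $\nu_\eta$ for all $\eta$ near $\eta^*$, so $k_0-k_\eta$ is positive semidefinite for these $\eta$. By the min--max principle, the $j$th eigenvalue of $k_\eta$ is at most the $j$th eigenvalue $\lambda_j^0$ of $k_0$. Also, the unit ball of $\cH_\eta$ lies in the unit ball of the space $\cH_0$ of $k_0$ \citep{aronszajn}.

(i) Take $\kappa=1/2$. Since $k_0$ is smooth, differentiating the reproducing property shows that $\cH_0$ embeds continuously in every $C^r(\cx)$. This gives the second bound. Since $k_0$ is entire, its Taylor polynomial of degree $D$ approximates it within $O(2^{-D})$ on $\cx\times\cx$. That polynomial has rank at most $(D+1)^d$, so $\lambda_j^0$ decays faster than every power of $j$. The function $x\mapsto(\sum_{j>J}\lambda_j^t\psi_j^t(x)^2)^{1/2}$ is $L$-Lipschitz, and its square has integral at most $\sum_{j>J}\lambda_j^0$. The first bound now follows from \eqref{eq:cone}. The same argument applies to $k_{\eta^*}$.

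(ii) Both terms of $(k_0-k_{\eta_t})+(k_{\eta_t}-k^t)$ are positive semidefinite for large $t$. On the diagonal, the first tends to $(\kappa^{-d-1}-1)(\ell_0^*)^2$ and the second is at most $\tau_{m_t}^2\to0$. Take $\kappa$ close to $1$.

(iii) By (i), $k^t\to k_{\eta^*}$ pointwise. Under $\Pi_t$ the values have variance at most $B^2$ and the increments have variance at most $L^2|x-x'|^2$. Kolmogorov's criterion shows that these Gaussian laws are tight, so they converge weakly to the GP with kernel $k_{\eta^*}$. The support of this GP is the closure of $\cH_{\eta^*}$ \citep[Lemma~5.1]{vz08}, which is all of $C(\cx)$ \citep{steinwart}. The portmanteau theorem gives $\liminf_t\Pi_t(O)>0$.

Since $m_t=O(t)$, \eqref{eq:chi} gives a constant $M$ with $P(\chi^2_{m_t}>M^2t)\to0$. So, for large $t$, any given neighborhood of $f$ contains some $\phi^t\cdot\theta$ with $|\theta|\le M\sqrt t$. This is Assumption~\ref{a:approx}.

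(iv) Write $f=\sum_j\zeta_j\sqrt{\lambda_j^*}\,\psi_j^*$ in the eigenbasis of $k_{\eta^*}$. Under the GP the $\zeta_j$ are independent standard normals, so $\sum_{j\le J}\zeta_j^2=O(J)$ for almost every $f$. Let $h$ be the sum of the first $\lfloor\sqrt t\rfloor$ terms. Its squared norm in $\cH_{\eta^*}$ is $O(\sqrt t)$, and
\[
\supn{f-h}\le\sum_{j>\sqrt t}|\zeta_j|\,\tau_{j-1}=o(1/t).
\]
Represent $h$ as in \eqref{eq:fourier} with $\eta=\eta^*$ and $\int|F|^2\nu_{\eta^*}=O(\sqrt t)$. Obtain $\tilde h$ by restricting the integral to the ball $|\omega|^2\le K\log t$. For a large constant $K$, Cauchy--Schwarz and the Gaussian tail of $\nu_{\eta^*}$ give $\supn{h-\tilde h}=o(1/t)$. On this ball $\nu_{\eta^*}/\nu_{\eta_t}\le t^{o(1)}$, because $\eta_t\to\eta^*$. Representing $\tilde h$ in $\cH_{\eta_t}$ by $F\nu_{\eta^*}/\nu_{\eta_t}$ on the ball shows that its norm there is at most $t^{1/4+o(1)}\le t^{1/3}$.

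Let $\theta^*$ consist of the first $m_t$ coefficients of $\tilde h$ in the basis $\sqrt{\lambda_j^t}\,\psi_j^t$. Then $|\theta^*|\le t^{1/3}$ and $\supn{\tilde h-\phi^t\cdot\theta^*}\le t^{1/3}\tau_{m_t}=o(1/t)$. Adding the three errors completes the proof.\hfill$\blacksquare$

\end{document}
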